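# The Price of Concavity in Principled Adversarial Malware Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**—Principled adversarial training of malware detectors replaces the attacker's discrete search by the maximization of a concave criterion. We determine what this replacement costs when the attacker may add any number of $d$ binary features. (i) Every robust detector has a concave criterion that admits no spurious continuous attack and can be evaluated by sampling. Its ratio of Lipschitz constant to margin is $\exp(O(\sqrt d\log d))$. (ii) This is essentially optimal: every black-box method with polynomially many queries and accuracy $1/d$ needs the ratio $\exp(\Omega(\sqrt{d/\log d}))$. (iii) Under standard cryptographic assumptions, including indistinguishability obfuscation, no architecture or training method avoids a ratio of $2^{d^{\Omega(1)}}$. There is a task solved by a polynomial-time robust detector on which every efficient concave criterion with a smaller ratio has certified accuracy at most $1/2+o(1)$. The same construction gives a covering problem that has a polynomial-time approximation scheme, although each of its efficiently solvable convex relaxations has integrality gap $2^{d^{\Omega(1)}}$.

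## 1 Introduction

Machine Learning (ML) is widely used to detect malware, but attackers can evade ML-based detectors by injecting permissions, strings, or dead code. Adversarial training counters this threat by searching for the most harmful manipulation during training [2]. This search, called the inner maximization, is discrete and is usually handled by heuristics.

Li et al. [1] propose Principled Adversarial Malware Detection (PAD) to obtain guarantees. Building on [3], they relax the feature space to a box and subtract a learned convex function [4] from the loss, so that the attacker's criterion becomes concave. For this to yield provable robustness, the concave criterion should meet three requirements:

- (i) It is *tight*: the relaxation creates no attack against a sample that is in fact safe.
- (ii) It is *efficient*: its maximum over a box can be computed.
- (iii) It is *well conditioned*: its slope is moderate compared with its margin.

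Can these requirements always be met when an efficient robust detector exists? Known lower bounds concern particular representations of convexity, such as Input Convex Neural Networks (ICNNs) [8], linear programs [10], and semidefinite programs [11], [12]. They leave open that a better representation would succeed.

**Our Contributions.** We show that any two of the requirements can always be met, but that all three in general cannot.

- **Universal convexification.** A single randomized rounding rule gives a tight and efficient concave criterion for every efficient robust detector. Its conditioning is $\exp(O(\sqrt d\log d))$ (Theorem 1).

- **Optimality.** The exponent $1/2$ cannot be improved by any black-box method with $2^{d^{o(1)}}$ queries. This bound is unconditional, and the hard detectors are small corrections of a majority vote (Theorem 2).

- **A barrier for all representations.** Under cryptographic assumptions, we construct a detection task on which every efficient, well-conditioned concave criterion performs at chance level. The construction also separates approximation algorithms from *all* efficiently solvable convex relaxations (Theorem 3).

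**Paper outline.** Section 2 reviews background knowledge. Section 3 formulates the convexification problem, and Section 4 presents the constructions. Section 5 states the theorems, and Section 6 discusses their implications. Section 7 reviews related work, and Section 8 concludes. The longer proofs are in the Appendix.

## 2 Background Knowledge

**Notations.** We use the following notations.

- **Samples:** A sample is a vector $x\in\{0,1\}^d$, also viewed as a set of $|x|$ features.
- **Vectors:** The relation $\preceq$, the product $\odot$, and the positive part $(\cdot)_+$ act element-wise. The all-ones vector is $\mathbf 1$.
- **Detector:** A detector is a non-constant map $f:\{0,1\}^d\to\{0,1\}$, where 1 means malicious.
- **Task:** A task is a pair of distributions, $\mathbb P_1$ for malware and $\mathbb P_0$ for benign software. Accuracy weights the two classes equally.

### 2.1 Evasion Attacks

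A feature-addition attacker may replace $x$ by any $x'\succeq x$. A detector is *robust* if no such replacement turns the label 1 into 0. Thus the robust detectors are exactly the monotone ones [5], [6]. This is a property of the function, and it places no restriction on the program that computes it.

### 2.2 Concave Criteria

A *criterion* is a continuous concave function $J:[0,1]^d\to\mathbb R$, whose large values indicate evasion. The value of its inner maximization is
$$V_J(z)=\max\{J(z'):z\preceq z'\preceq\mathbf 1\}.$$
Lipschitz constants always refer to the $\ell_1$ norm. The function $V_J$ is concave and non-increasing. It is $L$-Lipschitz whenever $J$ is: if $z'$ is feasible for $z$, then $\max(z',\tilde z)$ is feasible for $\tilde z$ and lies within distance $\|z-\tilde z\|_1$ of $z'$.

### 2.3 Covering Problems and Convex Relaxations

A robust detector defines the covering problem
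$$\mathrm{OPT}_f(w)=\min\{\langle w,x\rangle:f(x)=1\},\qquad w\in\mathbb R_+^d.$$
A *convex relaxation* is any convex set $\mathcal K\supseteq f^{-1}(1)$. As in the theory of extended formulations, $\mathcal K$ does not depend on $w$. Its value is $R(w)=\inf_{p\in\mathcal K}\langle w,p\rangle$. It has *gap at most $L$* if $\mathrm{OPT}_f\le L\cdot R$ on $\mathbb R_+^d$. It is *efficient* if polynomial-size circuits compute $R(w)$, for rational $w$, with relative error $1/d$.

## 3 The Convexification Framework

### 3.1 Threat Model and Design Objective

**Threat model.** The attacker knows the model and may add any number of features.

**Design objective.** We normalize the margin to 1. A criterion $J$ is *tight* for $f$ if
$$V_J(x)\le0\ \text{ when } f(x)=1,\qquad V_J(x)\ge1\ \text{ when } f(x)=0.$$
Its conditioning is then measured by its Lipschitz constant $L$. More generally, the *certified accuracy* of $J$ on a task is
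$$\tfrac12\Pr_{x\sim\mathbb P_1}[V_J(x)\le0]+\tfrac12\Pr_{y\sim\mathbb P_0}[V_J(y)\ge1].$$

An *$\varepsilon$-solver* for $J$ takes a rational $z\in[0,1]^d$ and, with probability at least $2/3$, returns $V_J(z)$ within error $\varepsilon$. A family of criteria is *efficient* if it has $(1/d)$-solvers of circuit size polynomial in $d$ and the bit length of $z$. The cost of finding these circuits is not restricted.

A *black-box convexifier* with parameters $(L,\varepsilon,Q)$ is a randomized algorithm that makes at most $Q$ queries to $f$ per run. All runs share a random seed. For every robust $f$, and for at least a $1-\varepsilon$ fraction of the seeds, the algorithm must be an $\varepsilon$-solver for some tight $L$-Lipschitz criterion. Its running time is unrestricted. A training phase is allowed if its queries are counted in $Q$.

### 3.2 Design Rationale

**Two easy cases.** The *ideal criterion* $\mathrm{OPT}_f(\mathbf 1-z)$ is concave, non-increasing, and 1-Lipschitz. It is tight because no malicious set is contained in a benign one, but it may be NP-hard to evaluate.

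On the other hand, adding $d\sum_i z_i(1-z_i)$ to the multilinear extension of $1-f$ gives a concave $O(d)$-Lipschitz function that can be evaluated by sampling. Its large values at fractional points are spurious attacks.

**A common normal form.** Our lower bounds use the following consequence of concavity.

**Proposition 1.** *For every $L$-Lipschitz criterion $J$ there is a concave non-decreasing $H:\mathbb R_+^d\to[0,1]$ such that, for Boolean $x$ and $y$:*

- *(a) $H(w)\le L\langle w,x\rangle$ if $V_J(x)\le0$;*
- *(b) $H(w)=1$ if $V_J(y)\ge1$ and $w\succeq\mathbf 1-y$;*
- *(c) $H(w)$ can be computed within $2\varepsilon$ from $\lceil1/\varepsilon\rceil$ values of $V_J$, each known within $\varepsilon$.*

*Proof.* Put
$$h(w)=\min\{1,V_J((\mathbf 1-w)_+)\},\qquad H(w)=\sup_{0<t\le1}t\,h(w/t).$$
The function $h$ is bounded, concave, and non-decreasing. Since $t\,h(w/t)$ is jointly concave in $(w,t)$, the function $H$ is concave and non-decreasing. Letting $t\to0$ gives $H\ge0$, and taking $t=1$ gives (b).

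If $V_J(x)\le0$, monotonicity and the Lipschitz bound give
$$h(w)\le V_J(x\odot(\mathbf 1-w)_+)\le L\langle w,x\rangle,$$
which implies (a).

For (c), let $M=\lceil1/\varepsilon\rceil$. Since $h(w/t)$ is non-increasing in $t$ and at most 1, the maximum of $(t\,h(w/t))_+$ over $t\in\{1/M,\dots,M/M\}$ lies in $[H(w)-1/M,\,H(w)]$. ∎

**A moving target.** Concavity and monotonicity prevent the mean of $H$ from increasing when the weights $w$ follow a supermartingale. We interleave such steps with changes of the detector that cannot be noticed from the current weights. Each change is small, but together they raise $\mathrm{OPT}_f(w)$ exponentially.

## 4 Instantiating the Framework

### 4.1 A Criterion for Every Robust Detector

Set
$$\ell=\ln(8d),\quad \theta_0=\frac1{4\sqrt d},\quad \alpha=\frac1{16\ell\sqrt d},\quad \omega_0=e^{-(\pi/2-2\theta_0)/\alpha}.$$
For $z\in[0,1]^d$, define
$$\omega_i=1-(1-\omega_0)z_i,\qquad \theta_i=\frac\pi2-\theta_0+\alpha\ln\omega_i,\qquad p_i=\sin^2\theta_i. \tag{1}$$
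Then $\theta_i\in[\theta_0,\pi/2-\theta_0]$. Let $X\in\{0,1\}^d$ have independent coordinates with $\Pr[X_i=0]=p_i$. Our criterion is
$$J_f(z)=2\Pr[f(X)=0]+\frac1{4d}\sum_{i}p_i-\frac12. \tag{2}$$

> **Algorithm 1: Evaluating $J_f(z)$**
> 1. Compute $p_1,\dots,p_d$ by Eq. (1).
> 2. Draw $O(\varepsilon^{-2})$ independent copies of $X$ and query $f$ on each.
> 3. Return Eq. (2), with the probability replaced by the observed frequency.

### 4.2 Detectors That Resist Convexification

An *$\eta$-vote* on $n$ features is a detector that outputs 1 exactly when $g(x)\ge n/2$, where $g(0)=0$ and adding any one feature raises $g$ by an amount in $[1-\eta,1+\eta]$. For $\eta\le1/3$, every $\eta$-vote is robust.

**Parameters.** Let $1/\eta\ge3$ be an integer, and let $m$ be a positive multiple of $1000/\eta$. Set
$$T=\frac m{20},\quad \tau=\frac\eta{1000},\quad \gamma=\frac n{40m},\quad \rho=1+\frac\eta{16},\quad \mu=\frac{\rho+\rho^{-1}}2.$$
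Each feature has a position on the cycle $\mathbb Z_{2m}$, whose elements we represent by integers $t\in[-m,m]$. Define
$$\varphi(t)=1-\frac{2|t|}m,\qquad \psi(t)=\frac{t(m-|t|)}{m^2}.$$
For positions $u\in\mathbb Z_{2m}^n$ and a step $v\in\{\pm1\}^n$, put
$$S_u(x)=\sum_ix_i\varphi(u_i),\qquad A_{u,v}(x)=\sum_ix_iv_i\psi(u_i).$$

**Stage detectors.** For $0\le j\le T$, let
$$B_{j,u}(x)=\min\Big\{\frac{jn}{10m},\ \frac{(S_u(x)-n/8)_+}{20}\Big\}.$$
The detector $f_{j,u}$ outputs 1 exactly when $|x|-\eta B_{j,u}(x)\ge n/2$. In particular, $f_{0,u}$ is the majority vote.

**Bridge detectors.** For $j<T$, let $r(x)=2(|A_{u,v}(x)|-\gamma)_+$. Let $\sigma=1$ if $A_{u,v}(x)<0$, and $\sigma=-1$ otherwise. Define
$$B_{j,u,v}(x)=\operatorname{median}\{B_{j,u}(x)-r(x),\ B_{j+1,u+\sigma v}(x),\ B_{j,u}(x)+r(x)\}.$$
The detector $f_{j,u,v}$ outputs 1 exactly when $|x|-\eta B_{j,u,v}(x)\ge n/2$. It will look like stage $j$ to an observer who knows only $u$, and like stage $j+1$ to one who knows only $u+v$.

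**Weights and samples.** Finally, let
$$(w_{j,u})_i=\mu^{T-j}\rho^{-(1/2+4\tau)m}\big(\rho^{|u_i|}+\rho^{-|u_i|}\big),$$
$$x_u=\{i:|u_i|\le(\tfrac12+\tau)m\},\qquad y_u=\{i:|u_i|<(\tfrac12+4\tau)m\}.$$

## 5 Theoretical Analysis

We first show that tightness and efficiency are always compatible.

**Theorem 1.** *For every robust detector $f$, the function $J_f$ of Eq. (2) is smooth, concave, non-increasing, and tight. Its Lipschitz constant is at most $(8d)^{8\pi\sqrt d}$. For every $\varepsilon\in(0,1)$, Algorithm 1 is an $\varepsilon$-solver for it.*

When only low accuracy is needed, a simpler criterion is better conditioned.

**Proposition 2.** *For $d\ge2$ and $\varepsilon\in(0,1)$, there is a black-box convexifier with $L=d^{1/\varepsilon}$ and $Q=d$.*

*Proof.* The criterion $\ln(1+L\cdot\mathrm{OPT}_f(\mathbf 1-z))/\ln(1+L)$ is concave, non-increasing, tight, and $L$-Lipschitz. To evaluate it, sort the features by increasing weight $1-z_i$ and find the shortest malicious prefix. Every malicious set contains a feature at least as heavy as the last one in this prefix, so the prefix approximates $\mathrm{OPT}_f$ within a factor $d$. The resulting error is at most $\ln d/\ln(1+L)\le\varepsilon$. ∎

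Together these results give $\ln L=O(\min\{1/\varepsilon,\sqrt d\}\log d)$. For polynomial $Q$, the next theorem matches both regimes up to logarithmic terms.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all sufficiently large $d$, every black-box convexifier with parameters $(L,\varepsilon,Q)$ satisfies*
$$L\ \ge\ \frac1{5d}\exp\left(c\cdot\min\left\{\frac1\varepsilon,\ \sqrt{\frac d{\ln(dQ)}}\right\}\right).$$

A defender may also inspect the detector's code, or discard the detector and train another model. A lower bound in this setting needs an assumption, because the ideal criterion of every polynomial-time robust detector is efficient if $\mathsf{NP}\subseteq\mathsf{P/poly}$.

**Assumption 1.** *The following polynomial-time primitives exist and are secure against polynomial-size circuits.*

1. *An indistinguishability obfuscator. It always preserves the function of a circuit, and obfuscations of two equivalent circuits of equal size are indistinguishable.*
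2. *For every even $\lambda$, a permutation $P$ of $\{0,1\}^\lambda$ with a hard-core bit $\mathrm{hc}$. That is, $(P(s),\mathrm{hc}(s))$ and $(P(s),1-\mathrm{hc}(s))$ are indistinguishable for uniform $s$.*
3. *Non-interactive witness-indistinguishable proofs for $\mathsf{NP}$. A deterministic verifier accepts all honest proofs and no proof of a false statement. Proofs made from two witnesses of the same statement are indistinguishable.*

Obfuscators are constructed from well-studied assumptions in [20]. The second item follows from any one-way permutation [21]. The third is known from bilinear groups [22], and also from obfuscation and one-way permutations [23].

**Theorem 3.** *Suppose Assumption 1 holds. There are a constant $c>0$ and, for infinitely many $d$, a robust detector $f$ and a task $(\mathbb P_0,\mathbb P_1)$, respectively computable and samplable in polynomial time, with the following properties.*

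- *(a) The detector has accuracy $1-o(1)$, and $\mathrm{OPT}_f$ has a polynomial-time approximation scheme (PTAS).*
- *(b) Every efficient family of $2^{d^c}$-Lipschitz criteria has certified accuracy at most $1/2+o(1)$.*
- *(c) Every efficient convex relaxation of $\mathrm{OPT}_f$ has gap greater than $2^{d^c}$ for all sufficiently large such $d$.*

## 6 Implications

The theorems answer three Research Questions (RQs).

**RQ1: Does concavity exclude any robust detector?** Li et al. [1] suggest that continuous perturbations can stand in for discrete ones. Theorem 1 justifies this for every robust detector, using only its labels.

> **Answer to RQ1:** No, provided that the criterion may be ill conditioned.

**RQ2: Can a better architecture repair the conditioning?** Suppose $|J|\le b$ and $\nabla J$ is $\beta$-Lipschitz in the Euclidean norm. The mean value theorem then bounds every partial derivative by $2b+\beta$. Hence Theorem 3(b) covers all efficient, globally concave criteria whose range and smoothness are polynomial relative to their margin. This does not contradict the convergence theorems of [1]. It shows that enforcing their hypotheses with moderate constants can cost all of the certified accuracy.

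> **Answer to RQ2:** Not in general, under Assumption 1, even with unlimited data and training time.

**RQ3: Is every good approximation algorithm matched by a convex relaxation?** An exact algorithm makes the convex hull of the feasible set an efficient relaxation [13]. By our definition, so does a fully polynomial approximation scheme. Theorem 3 shows that this principle fails for a PTAS.

> **Answer to RQ3:** No, under Assumption 1. Every constant ratio above 1 can be achievable while every efficient relaxation loses $2^{d^c}$.

These are worst-case results. The hard tasks are artificial, and we make no claim about particular malware datasets.

## 7 Related Work

We divide prior studies into three groups.

**Provable defenses.** Monotone models resist feature addition by design [5], [6], [7], whereas [1], [3] make the inner maximization concave. Cryptography has been used to build tasks whose robust classifiers are hard to learn [27]. In Theorem 3 the robust classifier is public and efficient, and the obstacle is concavity itself.

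**Limits of convex representations.** Gagneux et al. [9] exhibit convex ReLU networks that ICNNs of the same shape cannot represent. Hertrich and Loho [8] prove exponential lower bounds for maxout ICNNs. Strong lower bounds are also known for linear and semidefinite formulations [10], [11], [12].

Those results are unconditional, but they do not rule out efficient convex relaxations in general. For example, the matching polytope has no small linear formulation [10], yet one can optimize over it in polynomial time. Approximation algorithms can be used inside the ellipsoid method through oracles whose accepted region need not be convex [19]. Theorem 3(c) shows that one cannot always replace them by a convex relaxation.

The closest separations known to us are in mechanism design, where truthfulness costs a polynomial factor for submodular valuations [17], [18]. We are not aware of an earlier separation between approximation algorithms and arbitrary efficient convex relaxations for linear objectives.

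**Techniques.** Making an expected value concave through nonlinear rounding is the *convex rounding* idea of Dughmi, Roughgarden, and Yan [14], who apply it to sums of matroid rank functions. Our Hessian estimate is a biased form of the level-one inequality [15]. Kornowski and Shamir [16] hide ramps along a random direction to prove a $\sqrt d$ barrier for local smoothing algorithms. Our bridges use such ramps, but are hidden from both sides, and we do not restrict where the algorithm may query.

The proof of Theorem 3 uses list decoding to hide structure, as in [18], together with the code-offset construction [25]. It also uses the idea of making obfuscation verifiable by a majority over several copies [26].

## 8 Conclusion

We showed that a concave inner maximization can express every robust detector, at a black-box conditioning cost of $\exp(d^{1/2+o(1)})$. Under cryptographic assumptions, a cost of $2^{d^{\Omega(1)}}$ persists for every efficient representation. Open problems include weakening Assumption 1, reaching the exponent $1/2$ in Theorem 3, and identifying properties of real malware features that permit well-conditioned criteria.

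## Appendix A: Theorem Proofs

### A.1 Theorem 1

*Proof.* Let $G(p)=\Pr[f(X)=0]$, which is multilinear in $p$. Put $\kappa=e^{-\ell}=1/(8d)$ and $h=G+\kappa\sum_ip_i$, so that $J_f=2h-\frac12$.

Let $D_i$ be the change in $f(X)$ when $X_i$ is switched from 0 to 1. Since $f$ is robust, $D_i\in\{0,1\}$. Therefore $I_i:=\partial G/\partial p_i=\mathbb E D_i$ lies in $[0,1]$.

**Concavity.** Since $\omega$ is affine in $z$, it suffices to show that the symmetric matrix
$$M_{ij}=\omega_i\omega_j\,\frac{\partial^2h}{\partial\omega_i\partial\omega_j}$$
is negative semidefinite. With primes denoting derivatives in $\omega_i$, write
$$a_i=\omega_ip_i'=\alpha\sin2\theta_i=2\alpha\sqrt{p_i(1-p_i)}.$$
Because $2\alpha\le\theta_i\le\pi/2$, we have $4\alpha\cos2\theta_i\le\sin2\theta_i$. Thus $\omega_i^2p_i''=2\alpha^2\cos2\theta_i-a_i\le-a_i/2$, and
$$M_{ii}\le-\tfrac12a_i(I_i+\kappa). \tag{3}$$

For $j\ne i$, differentiating the product measure gives
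$$M_{ij}=a_ia_j\frac{\partial I_i}{\partial p_j}=a_i\,\mathbb E[D_iZ_j],\qquad Z_j=\frac{2\alpha(1-X_j-p_j)}{\sqrt{p_j(1-p_j)}}.$$
The variables $Z_j$ are independent and centered, with variance $4\alpha^2$. They satisfy $|Z_j|\le2\alpha\cot\theta_0\le1/(2\ell)$.

Fix $i$, and let $Z=2\ell\sum_{j\ne i}\operatorname{sign}(M_{ij})Z_j$. Its summands are bounded by 1 and have total variance at most $16\ell^2\alpha^2d=1/16$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we obtain $\mathbb Ee^Z\le e^{1/16}<2$. Since $Z\le\ell+e^{Z-\ell}$ and $\ell>2$,
$$\sum_{j\ne i}|M_{ij}|=\frac{a_i}{2\ell}\,\mathbb E[D_iZ]\le\frac{a_i}{2\ell}(\ell I_i+2\kappa)\le\tfrac12a_i(I_i+\kappa).$$
Together with (3), this shows that $-M$ is diagonally dominant with a non-negative diagonal. Hence $J_f$ is concave.

**Tightness.** Each $p_i$ decreases in $z_i$, so $J_f$ is non-increasing and $V_{J_f}=J_f$. At a Boolean point $x$,
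$$\Pr[X\ne x]\le d\sin^2\theta_0\le1/16.$$
Thus $h\le3/16$ if $f(x)=1$, and $h\ge15/16$ if $f(x)=0$. These bounds give $J_f(x)<0$ and $J_f(x)>1$, respectively.

**Conditioning and evaluation.** We have
$$|\partial J_f/\partial z_i|\le2(1+\kappa)\alpha/\omega_0\le e^{\pi/(2\alpha)}=(8d)^{8\pi\sqrt d}.$$
The guarantee for Algorithm 1 follows from Hoeffding's inequality. ∎

### A.2 Properties of the Hard Detectors

**Lemma 1.** *All stage and bridge detectors are $\eta$-votes, and $f_{j,u,v}=f_{j,u,-v}$. Moreover:*

- *(a) if $|A_{u,v}(x)|\le\gamma$, then $f_{j,u,v}(x)=f_{j,u}(x)$;*
- *(b) if $|A_{u+v,v}(x)|\le\gamma$, then $f_{j,u,v}(x)=f_{j+1,u+v}(x)$.*

*Proof.* Let $x$ range over $[0,1]^n$. Since $|\varphi|\le1$ and $|\psi|\le1/4$, each $B_{j,u}$ is $\frac1{20}$-Lipschitz and $r$ is $\frac12$-Lipschitz. For either value of $\sigma$, the median is therefore 1-Lipschitz. The two formulas agree where $A_{u,v}=0$, because $r=0$ there. Hence $B_{j,u,v}$ is 1-Lipschitz. All the functions $B$ vanish at $x=0$, so the detectors are $\eta$-votes.

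Replacing $v$ by $-v$ preserves $r$, and it preserves $\sigma v$ wherever $r>0$. This proves the symmetry. In case (a) we have $r(x)=0$, which proves (a).

For (b), direct calculation gives $\psi(t+1)-\psi(t)=(\varphi(t)+\varphi(t+1))/(2m)$ around the whole cycle. Consequently,
$$A_{u+v,v}(x)-A_{u,v}(x)=\frac{S_u(x)+S_{u+v}(x)}{2m}. \tag{4}$$
We also have $|S_{u\pm v}(x)-S_u(x)|\le2n/m$.

If $S_u(x)\le n/8-2n/m$, then $B_{j,u}(x)$ and $B_{j+1,u\pm v}(x)$ all vanish, and so does the median.

Otherwise, both $S_u(x)$ and $S_{u+v}(x)$ are at least $n/8-4n/m\ge n/10$. By (4), $A_{u,v}(x)\le\gamma-n/(10m)=-3\gamma$. Hence $\sigma=1$ and
$$r(x)\ge4\gamma=\frac n{10m}\ge|B_{j+1,u+v}(x)-B_{j,u}(x)|.$$
The median therefore equals $B_{j+1,u+v}(x)$. ∎

**Lemma 2.** *The weights and samples satisfy:*

- *(a) $\frac12(w_{j+1,u+v}+w_{j+1,u-v})\preceq w_{j,u}$;*
- *(b) $w_{T,u}\succeq\mathbf 1-y_u$ and $\langle w_{0,u},x_u\rangle\le2n\,e^{-\eta^2m/12000}$;*
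- *(c) for uniform $u$, we have $f_{0,u}(x_u)=1$ and $f_{T,u}(y_u)=0$, except with probability at most $3e^{-2\tau^2n}$.*

*Proof.* (a) Let $b(t)=\rho^{|t|}+\rho^{-|t|}$. The average of $b(t+1)$ and $b(t-1)$ equals $\mu b(t)$ when $|t|<m$, and it is smaller when $|t|=m$.

(b) The first claim is immediate from the definitions. For the second, each feature of $x_u$ has weight at most $2\mu^T\rho^{-3\tau m}$. Put $\zeta=\ln\rho\in[\eta/17,\eta/16]$. Then $\mu=\cosh\zeta\le e^{\zeta^2/2}$, so
$$\ln(\mu^T\rho^{-3\tau m})\le\zeta m\Big(\frac\zeta{40}-\frac{3\eta}{1000}\Big)\le-\frac{\eta^2m}{12000}.$$

(c) Let $p=\frac12+4\tau$. Summing over the cycle gives
$$\mathbb E|x_u|\ge(\tfrac12+\tau)n,\qquad \mathbb E|y_u|\le pn,\qquad \mathbb ES_u(y_u)\ge p(1-p)n\ge0.24n.$$
By Hoeffding's inequality, each of the events
$$|x_u|\ge n/2,\qquad |y_u|<(\tfrac12+5\tau)n,\qquad S_u(y_u)\ge0.225n$$
fails with probability at most $e^{-2\tau^2n}$. The first event gives $f_{0,u}(x_u)=1$. The third gives $\eta B_{T,u}(y_u)=\eta n/200=5\tau n$, and together with the second it gives $f_{T,u}(y_u)=0$. ∎

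### A.3 Theorem 2

*Proof.* Let
$$M=\min\Big\{\frac1{4\varepsilon},\ \frac1{30}\sqrt{\frac d{\ln(dQ)}}\Big\}.$$
We may assume $\varepsilon\ge1/d$, since raising $\varepsilon$ to $1/d$ does not change $M$. Take $n=d$ and $\eta=1/3$, and let $m$ be the largest multiple of 3000 not exceeding $M$. We prove that
$$L\ge e^{m/108000}/(4d). \tag{5}$$
This implies the theorem because $m>M-3000$. Every tight criterion has $L\ge1$, so we may assume $m>0$.

**An estimator.** For each robust $f$, apply Proposition 1 to the criterion of each successful seed, and let $H_f$ be the average of the resulting functions. It is concave and non-decreasing. It satisfies Proposition 1(a) for all malicious $x$ and Proposition 1(b) for all benign $y$.

Use Proposition 1(c), taking the median of $O(\log(1/\varepsilon))$ runs for each required value. This yields an estimator $\widehat H^f(w)\in[0,1]$ that makes $Q'=O(Qd^2)$ queries and satisfies
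$$|\mathbb E\widehat H^f(w)-H_f(w)|\le4\varepsilon.$$
Here $2\varepsilon$ comes from Proposition 1(c), $\varepsilon$ from failed medians, and $\varepsilon$ from unsuccessful seeds.

**One stage.** Let $u$ and $v$ be independent and uniform, and put $E_j=\mathbb EH_{f_{j,u}}(w_{j,u})$. For fixed $u$ and $x$, Hoeffding's inequality gives
$$\Pr_v[|A_{u,v}(x)|>\gamma]\le2e^{-d/(200m^2)}.$$
Put $\nu=2Q'e^{-d/(200m^2)}$. The choice of $m$ gives $\nu=O(d^{-2})$.

When the estimator runs on input $w_{j,u}$ with oracle $f_{j,u}$, its queries are independent of $v$. By Lemma 1(a), its run with oracle $f_{j,u,v}$ and the same randomness is identical, except with probability $\nu$. Hence
$$E_j\ge\mathbb EH_{f_{j,u,v}}(w_{j,u})-8\varepsilon-\nu.$$

Next, concavity, monotonicity, Lemma 2(a), and the symmetry $f_{j,u,v}=f_{j,u,-v}$ give
$$\mathbb EH_{f_{j,u,v}}(w_{j,u})\ge\mathbb EH_{f_{j,u,v}}(w_{j+1,u+v}).$$

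Finally, $u'=u+v$ is also uniform and independent of $v$. The queries made on input $w_{j+1,u'}$ with oracle $f_{j+1,u'}$ are therefore independent of $v$. By Lemma 1(b),
$$\mathbb EH_{f_{j,u,v}}(w_{j+1,u'})\ge E_{j+1}-8\varepsilon-\nu.$$

**All stages.** Summing over $j$ gives $E_T-E_0\le T(16\varepsilon+2\nu)\le\frac15+o(1)$. On the other hand, Lemma 2(b) and (c) give
$$E_T\ge1-o(1),\qquad E_0\le2dL\,e^{-m/108000}+o(1).$$
For large $d$, these inequalities imply (5). ∎

### A.4 Theorem 3

We use the following list-decodable codes [24]. For every $\lambda$ and $\delta>0$ there is a map $\mathrm{Enc}:\{0,1\}^\lambda\to\{\pm1\}^n$, with $n=\mathrm{poly}(\lambda,1/\delta)$, that is computable in time $\mathrm{poly}(\lambda,1/\delta)$. Within the same time, given $a\in\{\pm1\}^n$, one can list all $s$ with $\langle a,\mathrm{Enc}(s)\rangle\ge\delta n$.

Decoding extends to rational $a\in[-1,1]^n$, because $a$ is a convex combination of the at most $n+1$ sign vectors obtained by thresholding it. Decodability is also preserved when codewords are repeated, so we may enlarge $n$.

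*Proof of Theorem 3.* Let $\lambda\ge4$ be even. Use Section 4.2 with $\eta=1/\lambda$ and $m=1000\lambda^3$, and take a code with $\delta=1/(10m)$ and $n\ge\lambda^4$.

**Step 1: Programs.** A *program* $\Pi$ consists of:

- a direction, forward or backward;
- a stage $j$, with $0\le j<T$ if forward and $1\le j\le T$ if backward;
- positions $u\in\mathbb Z_{2m}^n$ and an offset $o\in\{\pm1\}^n$;
- a string $P(s)\in\{0,1\}^\lambda$ and a bit $\beta$.

The *key* $s$ is uniquely determined, but it is not part of the program. Put $v=o\odot\mathrm{Enc}(s)$. The program is *live* if $\beta=\mathrm{hc}(s)$ and *dead* otherwise. Its *meaning* is
$$f_{j,u}\ \text{ if dead},\qquad f_{j,u,v}\ \text{ if live and forward},\qquad f_{j-1,u-v,v}\ \text{ if live and backward}.$$

A circuit $C_\Pi$ for the meaning can be built without the key. On input $x$, it forms the word $a_i=4x_i\psi(u_i)o_i$ and list-decodes both $a$ and $-a$. If a listed message maps to $P(s)$ under $P$, the circuit has found the key and evaluates the meaning directly. Otherwise it outputs $f_{j,u}(x)$.

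To see that this is correct, note that $\langle a,\mathrm{Enc}(s)\rangle=4A_{u,v}(x)$ and $\delta n=4\gamma$. If the key is not found, then $|A_{u,v}(x)|<\gamma$. By Lemma 1, all three possible meanings then equal $f_{j,u}(x)$. We pad all circuits $C_\Pi$ to a common polynomial size.

Two programs are *linked* if they are identical, or if their meanings have the same subscripts up to the sign of $v$. Linked programs compute the same function. Being linked is an $\mathsf{NP}$ property: the two keys are a witness, and identical programs need no witness.

**Step 2: Seals.** A *seal* consists of three circuits $O_1,O_2,O_3$ and a witness-indistinguishable proof of the following $\mathsf{NP}$ statement:

> Two of $O_1,O_2,O_3$ are outputs of the obfuscator on the circuits of two linked programs.

A seal is *valid* if its proof is accepted. By soundness, the majority of the three circuits of a valid seal computes the meaning of some program, which is an $\eta$-vote.

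The algorithm $\mathrm{Seal}(\Pi)$ obfuscates $C_\Pi$ three times independently and proves the statement using copies 2 and 3. It does not need the key. We pad seals to a common length of $N=\mathrm{poly}(\lambda)$ bits.

If $\Pi$ and $\Pi'$ are linked, then $\mathrm{Seal}(\Pi)$ and $\mathrm{Seal}(\Pi')$ are indistinguishable, even given both programs and their keys. To show this, make the following changes in order.

1. Replace $O_1$ by an obfuscation of $C_{\Pi'}$, and then switch the witness to copies 1 and 3.
2. Replace $O_2$ likewise, and then switch the witness to copies 1 and 2.
3. Replace $O_3$ likewise, and then switch the witness to copies 2 and 3.

Each replacement concerns a copy whose coins are not used by the current witness, so it is hidden by the obfuscator. Each switch is hidden by witness indistinguishability.

**Step 3: The detector.** There are $d=2N+n$ features, divided into a *header* $e\in\{0,1\}^{2N}$ and a *body* $x\in\{0,1\}^n$. For a seal $D$, let $e_D=(D,\mathbf 1-D)$. Define $f(e,x)$ as follows.

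- If $|e|>N$, output 1. If $|e|<N$, output 0.
- If $e=e_D$ for a valid seal $D$, output the majority of its three circuits on $x$.
- For any other $e$ with $|e|=N$, output 1 exactly when $|x|\ge n/2$.

This takes polynomial time. Distinct headers of size $N$ are incomparable, and each of them defines an $\eta$-vote on the body. Hence $f$ is robust.

**Step 4: The chain of distributions.** Fix $0\le j<T$. Choose $u$, $o$, $s$, and a sign $\varsigma$ independently and uniformly. Put
$$v=o\odot\mathrm{Enc}(s),\qquad u'=u+\varsigma v,\qquad o'=\varsigma o.$$
The triple $(u',o',s)$ is again uniform. Consider five random weight vectors $W=(\mathbf 1-e_D,\,w)$, where $D$ is a fresh seal of the following program with key $s$.

| Vector | Program | Body weights $w$ |
|---|---|---|
| $W_j^1$ | forward, $(j,u,o)$, dead | $w_{j,u}$ |
| $W_j^2$ | forward, $(j,u,o)$, live | $w_{j,u}$ |
| $W_j^3$ | forward, $(j,u,o)$, live | $w_{j+1,u'}$ |
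| $W_j^4$ | backward, $(j+1,u',o')$, live | $w_{j+1,u'}$ |
| $W_j^5$ | backward, $(j+1,u',o')$, dead | $w_{j+1,u'}$ |

All weights are rationals of polynomial bit length. The following pairs are indistinguishable.

- $W_j^1$ and $W_j^2$, and likewise $W_j^4$ and $W_j^5$. Each pair is generated by one procedure from $(P(s),\beta)$, without the key, so the hard-core property applies.
- $W_j^3$ and $W_j^4$. Their programs have meanings $f_{j,u,v}$ and $f_{j,u,\varsigma v}$, so they are linked.
- $W_j^5$ and $W_{j+1}^1$, for $j+1<T$. Changing the direction of a dead program gives a linked program.

Now let $H:\mathbb R_+^d\to[0,1]$ be concave and non-decreasing. Averaging over $\varsigma$ and applying Lemma 2(a) gives $\mathbb EH(W_j^3)\le\mathbb EH(W_j^2)$.

Suppose in addition that polynomial-size circuits compute $H$ within $2/d$. Then each indistinguishable pair changes the mean of $H$ by at most $4/d$ plus a negligible amount. The negligible bound is uniform in $j$, since $j$ can be given to a distinguisher as advice. As $T/d=O(1/\lambda)$, we conclude that
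$$\mathbb EH(W_{T-1}^5)\le\mathbb EH(W_0^1)+o(1). \tag{6}$$

**Step 5: The task, and parts (b) and (c).** Let $\mathbb P_1$ be the law of $(e_D,x_u)$, with $(D,u)$ drawn as in $W_0^1$. Let $\mathbb P_0$ be the law of $(e_D,y_{u'})$, with $(D,u')$ drawn as in $W_{T-1}^5$. By Lemma 2(c), $f$ has accuracy $1-o(1)$. By Lemma 2(b),
$$\langle W_0^1,(e_D,x_u)\rangle\le2n\,e^{-\lambda/12},\qquad W_{T-1}^5\succeq\mathbf 1-(e_D,y_{u'}). \tag{7}$$
Choose $c>0$ such that $d^c\le\lambda/20$ for large $\lambda$, and let $L=\lceil2^{d^c}\rceil$. Then $2nL\,e^{-\lambda/12}=o(1)$.

For (b), let $J$ be efficient and $L$-Lipschitz. By amplifying the solver and fixing its coins, we may assume that it is deterministic. The function $H$ of Proposition 1 then satisfies (6). By (7),
$$\Pr_{\mathbb P_0}[V_J\ge1]\le\mathbb EH(W_{T-1}^5)\le\mathbb EH(W_0^1)+o(1)\le\Pr_{\mathbb P_1}[V_J>0]+o(1).$$
Thus the certified accuracy is at most $1/2+o(1)$.

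For (c), suppose an efficient relaxation has gap at most $L$ for infinitely many $\lambda$. Its value $R$ is concave, superadditive, and non-negative on $\mathbb R_+^d$, and hence non-decreasing. Therefore (6) applies to $H=\min\{1,LR\}$. This function satisfies
$$\min\{1,\mathrm{OPT}_f\}\le H\le L\cdot\mathrm{OPT}_f.$$
By (7) and the accuracy of $f$, the left side of (6) is $1-o(1)$ and the right side is $o(1)$. This is a contradiction.

**Step 6: The PTAS.** Fix an integer $k\ge1$ and weights $w$. Enumerate all sets $K$ of at most $k$ features and all pairs of counts $(a,b)$. Extend $K$ by the $a$ cheapest remaining header features and the $b$ cheapest remaining body features. Return the cheapest malicious candidate. For fixed $k$, this takes polynomial time.

Let $S$ be an optimal set, of cost $\mathrm{OPT}$. If $|S|\le k$, then $S$ is itself a candidate. Otherwise let $K$ consist of the $k$ most expensive features of $S$, and let $t$ be the smallest weight in $K$. Then $t\le\mathrm{OPT}/k$, and every feature of $S\setminus K$ costs at most $t$.

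The set $S$ contains at least $N$ header features. Suppose that it contains more, or that some header feature outside $S$ costs at most $t$. Then the $N+1$ cheapest header features form a malicious candidate of cost at most $\mathrm{OPT}+t$.

In the remaining case, some value of $a$ reproduces the header of $S$ exactly, and this header defines an $\eta$-vote. Let $S'$ be the body part of $S\setminus K$. Let $U$ consist of the $|S'|$ cheapest body features outside $K$, and put $q=|S'\setminus U|$. If $q=0$, then $S$ is a candidate.

If $q>0$, replacing $S'$ by $U$ does not increase the cost and lowers the score by at most $2\eta q$. Adding the next $\lceil3\eta q\rceil\le q$ cheapest body features restores the score, because $3\eta(1-\eta)\ge2\eta$. Their average cost is at most that of $S'\setminus U$, which is at most $\min\{\mathrm{OPT}/q,\,t\}$. They therefore cost at most $3\eta\,\mathrm{OPT}+t$ in total.

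The approximation ratio is thus at most $1+3/\lambda+1/k$. For any target ratio above 1, the finitely many values of $\lambda$ that are too small can be handled by exhaustive search. This proves (a) and completes the proof. ∎
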